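# Breakdown of the Tracy–Widom Law in the Five-Vertex Model of Sequence Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli matching model of sequence alignment is a five-vertex model whose two nontrivial weights satisfy $p+q=1$. On this line, Majumdar and Nechaev found Tracy–Widom fluctuations for the alignment length of two sequences of length $n$. We ask how far from the line their formula survives, for fixed $p$ and with the boundary conditions of the alignment problem. We prove that it fails, on either side, unless $n(1-p-q)\to0$, and that for $p+q\le1$ this condition is also sufficient. For $q=(1-p)e^{-\theta/n}$ with any fixed $\theta>0$ we find the limit law, and it is never Tracy–Widom. Below an explicit threshold $\theta_*$ the fluctuations have order $n^{1/3}$ and follow an area-tilted Airy process. At $\theta_*$ they have order $n^{2/5}$. Above $\theta_*$ they are Gaussian of order $n^{1/2}$, and the length per letter takes a larger, explicit value.

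PACS numbers: 02.50.-r, 05.50.+q, 87.10.+e

---

Biological sequences are usually compared by aligning them, and the simplest alignment score is the length of the longest common subsequence. For prefixes of lengths $i$ and $j$ this length obeys

$$L_{i,j}=\max[L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\eta_{i,j}],\qquad L_{i,0}=L_{0,j}=0,\tag{1}$$

where $\eta_{i,j}\in\{0,1\}$ records whether the two letters agree. For random sequences over $c$ letters the $\eta_{i,j}$ are dependent. The Bernoulli matching (BM) model [1,2] replaces them by independent variables of mean $p=1/c$. Throughout, $p\in(0,1)$ is fixed and $a=\sqrt p$. By a mapping to Johansson's directed polymer [4], Majumdar and Nechaev [3] obtained

$$\chi_n:=\frac{L_{n,n}-\gamma n}{f\,n^{1/3}}\to\chi,\qquad \gamma=\frac{2a}{1+a},\qquad f=\frac{[a(1-a)]^{1/3}}{1+a},\tag{2}$$

in law, where $\chi$ has the GUE Tracy–Widom distribution [5].

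They also observed that the level lines of the surface $L_{i,j}$ form a five-vertex model. The variable $\eta_{i,j}$ matters only if $L_{i-1,j}=L_{i,j-1}=L_{i-1,j-1}$. Such a cell either creates a corner of a new level line, with weight $p$, or stays *empty*, with weight $q=1-p$. The other three kinds of cell have weight 1. Ref. [3] relates these weights to a line of phase transitions of the vertex model, which raises the question of how accurately one must tune to $p+q=1$ to see Eq. (2).

We therefore let $q$ vary. Give each surface that Eq. (1) can produce on the $n\times n$ square the product of its cell weights, with

$$q=(1-p)\,e^{-\theta/n},\tag{3}$$

and normalize to a probability measure $Q$. The BM measure $P$ is the case $\theta=0$. For $\theta>0$ one may imagine that each comparison is unreadable with probability $1-p-q$. Then $Q$ is the law of the surface given that no comparison that matters is unreadable.

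Later work on the BM model gave a Bethe ansatz solution [6], exact finite-size formulas [7] and a rigorous form of the polymer mapping [8], all for $p+q=1$. For general five-vertex weights, limit shapes [9] and third-order transitions of the free energy in a boxed geometry [10] are known. The analogous deformation of the exclusion process on a ring was used by Derrida and Lebowitz [11] to compute large deviations of the current. There is also a theory of paths pressed against a wall by an area weight [12,13]. Here, in contrast, one path will be pulled away from infinitely many others. We know of no earlier limit theorem for $L_{n,n}$ in the window (3).

In this Letter we show that this window is where Eq. (2) breaks down. Our first result is the following.

**(I)** *If $\theta=\theta_n$ is any real sequence with $\liminf|\theta_n|>0$, then no subsequence of $\chi_n$ converges in law under $Q$ to $\alpha\chi+\beta$, for any $\alpha>0$ and $\beta\in\mathbb R$. If $\theta_n\ge0$ and $\theta_n\to0$, then Eq. (2) holds under $Q$.*

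Thus for $p+q\le1$, Eq. (2) holds if and only if $n(1-p-q)\to0$. For $p+q>1$ we prove only that this condition is necessary.

We also find what replaces Eq. (2) for every fixed $\theta>0$. Put

$$\theta_*=\frac{1+a}{2(1-a)},\qquad v=\frac{a}{(1+a)^2},\qquad \rho(s)=\frac{ae^s}{1+ae^s},\qquad \varphi(x)=\log\frac{1-a\sqrt{1-x}}{\sqrt{1-x}-a},$$

where $0\le x<1-p$. For four letters, $\theta_*=3/2$. Let $\mathcal A_1>\mathcal A_2>\cdots$ be the stationary Airy line ensemble [14,15], so that $\mathcal A_1$ is the Airy$_2$ process. Let $\nu_{\tau,T}$ be the law of $\mathcal A_1(0)$ after reweighting by $\exp(\tau\int_{-T}^T\mathcal A_1\,dt)$. Let $\zeta_T$ be the value at 0 of a standard Brownian excursion $B$ on $[-T,T]$, reweighted by $\exp(-\int_{-T}^T|t|B(t)\,dt)$.

**(II)** *If $\theta_n\ge0$ and $\theta_n\to\theta<\theta_*$, then the law of $\chi_n$ converges to $\nu_\tau=\lim_{T\to\infty}\nu_{\tau,T}$, where $\tau=\theta/\theta_*$.*

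**(III)** *If $\theta=\theta_*$, then in law*

$$\frac{L_{n,n}-\gamma n}{(v^2/\theta_*)^{1/5}\,n^{2/5}}\to\zeta=\lim_{T\to\infty}\zeta_T.\tag{4}$$

**(IV)** *If $\theta>\theta_*$ is fixed, let $x_*$ be the positive root of $\varphi(x)=\theta x$. Then $(L_{n,n}-\Gamma n)/\sqrt n$ converges to a centered Gaussian of variance $\sigma^2$, where*

$$\Gamma=\gamma+\int_0^{x_*}[\rho(\theta x)-\rho(\varphi(x))]\,dx>\gamma,\qquad \sigma^2=\frac{\rho(\theta x_*)-\rho(0)}{2\theta}.\tag{5}$$

The existence of the limits in $T$ is part of these statements. We first represent $Q$ as a monotone system of paths and collect the facts needed about $P$. We then prove the first half of (I), followed by (IV), (III) and (II). The second half of (I) is the case $\theta=0$ of (II). Constants $C$ do not depend on $n$ and may change from line to line. Lattice positions and heights are rounded where necessary, and $\preceq$ denotes stochastic order.

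We begin by showing that a change of $q$ acts only through the boundary of the surface. Let $h_1(d)=L_{n,n-d}$ for $0\le d\le n$, and $h_1(d)=L_{n+d,n}$ for $-n\le d\le0$. The difference $L_{i,j}-L_{i-1,j-1}$ is 0 on an empty cell and 1 on any other. Summing along diagonals, the number of empty cells is $n^2-\sum_dh_1(d)$. Hence

$$\frac{dQ}{dP}\propto\exp\Big[\frac\theta n\sum_dh_1(d)\Big].\tag{6}$$

Call an integer function a *path* if its increments lie in $\{0,1\}$ to the left of 0 and in $\{0,-1\}$ to the right. Write $\eta_{i,j}=\mathbf 1\{\xi_{i,j}>0\}$, with independent $\xi_{i,j}$ and $P(\xi_{i,j}=k)=(1-p)p^k$. List each pair $(i,j)$ exactly $\xi_{i,j}$ times, by increasing $i$ and then decreasing $j$, and column-insert the $j$'s. This is the Burge correspondence [16], a bijection from arrays $\xi$ to pairs of semistandard tableaux with entries at most $n$ and a common shape of size $\sum\xi_{i,j}$. Deleting the entries above a given value from either tableau gives the shape of the corresponding truncated array. By Schensted's theorem, the length of the first column is that of the longest strictly increasing chain of nonzero entries, which is $L$.

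For $d\ge0$, let $h_k(d)$ count the entries at most $n-|d|$ in column $k$ of the insertion tableau. For $d\le0$, use the recording tableau. We obtain paths $h_1\ge h_2\ge\cdots\ge0$ that vanish at $\pm n$, with $h_1$ as above. Every such family with finitely many nonzero paths occurs, with probability

$$P(h_1,h_2,\dots)=(1-p)^{n^2}\prod_kp^{h_k(0)}.\tag{7}$$

We extend $Q$ to these families by Eq. (6).

More generally, consider finitely many ordered paths on an interval, with fixed ends and lying above a floor. Give them the weight $\exp[\sum_dU_d(h_1(d))]$, times $\prod_kp^{h_k(0)}$ if the interval contains 0. Under $Q$, the conditional law of the top $k$ paths on an interval, given everything else, has this form with floor $h_{k+1}$. We use the following monotonicity, as in Ref. [15].

**(M)** *Such a law is positively associated. It increases stochastically if the ends or the floor are raised, or if nondecreasing functions are added to the $U_d$.*

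Indeed, pointwise maxima and minima of paths are paths. The weights $W$ and $W'$ of the lower and higher systems thus satisfy $W'(h\vee h')W(h\wedge h')\ge W(h)W'(h')$, and (M) follows from the FKG and Holley inequalities [17]. It extends to the infinite family by conditioning on $h_{k+1}\equiv0$ and letting $k\to\infty$.

By Eq. (7), given $h_1$, the family $(h_2,h_3,\dots)$ has law $P$ conditioned on the decreasing event that its top path lies below $h_1$. Therefore

$$\text{the law of }(h_2,h_3,\dots)\text{ under }Q\ \preceq\ P,\qquad\text{and}\qquad P\preceq Q\ \text{ if }\theta\ge0.\tag{8}$$

However hard the top path is pulled, the others move up by at most one index.

We next describe the paths under $P$. The limit shape is

$$\bar L(x,y)=\inf_s\,[x\rho(s)+y\rho(-s)].$$

It equals $[2\sqrt{pxy}-p(x+y)]/(1-p)$ for $p<y/x<1/p$, and $\min(x,y)$ otherwise. With $\varphi=+\infty$ on $[1-p,1]$, its boundary values are

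$$\bar h(d)=\bar L(n,n-|d|)=n\int_{|d|/n}^1\rho(\varphi(x))\,dx.$$

Writing $z=\sqrt{1-x}$, one finds

$$\varphi'=\frac{1-p}{2z(1-az)(z-a)},\qquad \frac{\varphi''}{\varphi'}=\frac1{2z}\Big[\frac1z-\frac a{1-az}+\frac1{z-a}\Big].$$

The bracket decreases in $z$ and equals 2 at $z=1$. Hence

$$\varphi(0)=0,\qquad\varphi'(0)=\varphi''(0)=\theta_*,\qquad\varphi''\ge\theta_*\ \text{ on }[0,1-p).\tag{9}$$

Let $\kappa=2a^{-1/3}(1-a)^{2/3}$, so that $f\kappa=1/\theta_*$. Define, with linear interpolation,

$$\mathcal X_k(t)=\frac{(h_k-\bar h)(\kappa n^{2/3}t)}{fn^{1/3}}.$$

In particular $\mathcal X_1(0)=\chi_n$. We need three facts.

**(A1)** *Under $P$, $(h_1(d)-\bar h(d))/n^{1/3}$ is tight whenever $|d|/n\to x<1-p$.*

**(A2)** *Under $P$, $\mathcal X_1\to\mathcal A_1$ in law, uniformly on compact sets. On each of the half-lines $t\ge0$ and $t\le0$, the same holds jointly for any finite number of the $\mathcal X_k$.*

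**(A3)** *With $b_k=(3\pi k/2)^{2/3}$, for every $T$ we have $\sup_{|t|\le T}|\mathcal A_k(t)+b_k|\to0$ almost surely as $k\to\infty$.*

Fact (A3) is contained in Theorem 1.5 of Ref. [18]. For the other two we use the shear of Refs. [3,19], in the following form. Put $G(i,j)=\min\{\ell\ge0:L_{i+\ell,j+\ell}\le\ell\}$. Since $L_{i+\ell,j+\ell}-\ell$ is nonincreasing,

$$L_{i+\ell,j+\ell}\le\ell\iff G(i,j)\le\ell.\tag{10}$$

By Eq. (1), $G(i,j)$ is the first $\ell\ge\max[G(i-1,j),G(i,j-1)]$ with $\eta_{i+\ell,j+\ell}=0$. This maximum is at least $G(i-1,j-1)$, so no $\eta$ is inspected twice. Thus $G$ is last passage percolation with the geometric weights of Ref. [4]. Its limit shape is $\bar G(x,y)=[2\sqrt{pxy}+p(x+y)]/(1-p)$.

By Theorem 1.1 of Ref. [20], $G-\bar G$ has Tracy–Widom fluctuations of cube-root order along any sequence with aspect ratio converging in $(0,\infty)$. The same theorem gives, for $N=(1-\gamma)n$,

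$$\frac{1-a}{1+a}\cdot\frac{(G-\bar G)(N+\kappa n^{2/3}t,N)}{fn^{1/3}}\to\mathcal A_1(t).$$

Within $O(n^{2/3})$ of $(N,N)$, a diagonal displacement changes $G-\bar G$ by $o(n^{1/3})$ in probability. This is slow decorrelation [21]: the forward change is at least $-o(n^{1/3})$ by superadditivity, and the two variables have the same limit law.

Now $\ell-\bar G(x-\ell,y-\ell)$ vanishes at $\ell=\bar L(x,y)$ when $p<y/x<1/p$. Its derivative there is positive, and equals $(1+a)/(1-a)$ for $x=y$. Eq. (10) therefore gives (A1). It also gives joint convergence of $(L-\bar L)(x,y)/(fn^{1/3})$ to $\mathcal A_1(t)$ at finitely many points within $O(n^{2/3})$ of $(n,n)$, where $x-y=\kappa n^{2/3}t$.

Corollary 1.3 of Ref. [22] concerns ordered Bernoulli paths that are conditionally uniform given their boundary data. It says that finite-dimensional convergence of the diffusively scaled top path to the parabolic Airy$_2$ process implies locally uniform convergence of all paths to the parabolic Airy line ensemble. Apply it to the columns of the insertion tableau of an $n\times2n$ array, which is uniform given its shape, and then restrict to entries at most $n$. This gives (A2) on $t\ge0$, and symmetry gives it on $t\le0$. Tightness on both halves and the joint convergence above give the statement for $\mathcal X_1$ on the whole line.

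We also need an exponential moment. For every interval $J$ of length at most $n^{2/3}$ and every $u\ge0$,

$$E_P\max_{d\in J}e^{u(h_1(d)-\bar h(d))/n^{1/3}}\le e^{C(1+u^3)}.\tag{11}$$

To prove it we follow the method of Ref. [23]. By symmetry assume $J\subset[0,n]$, and put $\mu=un^{-1/3}$. Run Eq. (1) with independent Bernoulli increments on the two axes, of means $\rho(s-\mu/2)$ and $\rho(-s-\mu/2)$. The result $\tilde L$ satisfies $\tilde L\ge L$.

Reweighting by $e^{\mu\tilde L_{n,0}}$ changes the first mean to $\rho(s+\mu/2)$, and the two odds then have product $p$. A cell sends the pair of increments $(1,1)$ to $(0,0)$, sends $(0,0)$ to $(1,1)$ with probability $p$, and otherwise changes nothing. It therefore preserves this product law. So after reweighting, the increments of $j\mapsto\tilde L_{n,j}$ are independent with mean $\rho(-s-\mu/2)$. Consequently

$$\log Ee^{\mu\tilde L_{n,j}}=\int_{s-\mu/2}^{s+\mu/2}[n\rho(r)+j\rho(-r)]\,dr\le\mu[n\rho(s)+j\rho(-s)]+Cu^3.$$

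The slope of $\bar L(n,\cdot)$ is $(C/n)$-Lipschitz. Hence one $s$ makes the last bracket at most $\bar L(n,j)+Cn^{1/3}$ for all $j$ with $n-j\in J$. After reweighting, $e^{\mu(\tilde L_{n,j}-\tilde L_{n,0})}$ divided by its mean is a product of independent factors with mean 1 and second moment at most $e^{\mu^2/4}$. Doob's inequality, applied to the factors inside the window, bounds its expected maximum there by $2e^{u^2/8}$. This proves Eq. (11).

Now take $u=1$, sum over blocks of length $n^{2/3}$, and use Jensen's inequality and Eq. (8). For any interval $J$ of length $2w$ with $w\ge n^{2/3}$, we get

$$E_Q\exp\Big[\max_J\frac{h_2-\bar h}{\sqrt w}\Big]\le(Cwn^{-2/3})^{n^{1/3}/\sqrt w}\le C',\qquad Q\Big(\max_{[-n,n]}(h_2-\bar h)>n^{3/8}\Big)\to0.\tag{12}$$

Let $Q^T$ be defined like $Q$, with the sum in Eq. (6) restricted to $|d|\le\kappa n^{2/3}T$. Up to a constant, its exponent is $\theta f\kappa=\theta/\theta_*$ times a Riemann sum for $\int_{-T}^T\mathcal X_1$. Eq. (11) gives uniform integrability, so by (A2),

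$$\text{the law of }\chi_n\text{ under }Q^T\text{ tends to }\nu_{\tau,T}\quad\text{if }0\le\theta_n\to\tau\theta_*.\tag{13}$$

We can now prove the first half of (I). Suppose that $\chi_n\to\alpha\chi+\beta$ along a subsequence. Passing to a further subsequence, there is $\tau\in(0,1]$ such that either $\theta_n\ge\tau\theta_*$ throughout or $\theta_n\le-\tau\theta_*$ throughout.

In the first case, (M) and Eq. (13) show that the limit dominates both $\chi$ and $\nu_{\tau,T}$, for every $T$. In the second case it is dominated by both $\chi$ and $\nu_{-\tau,T}$. To see this, use (M) to compare with the bounded weight in which $\mathcal X_1$ is replaced by $\max(\mathcal X_1,-K)$, and let $n\to\infty$ and then $K\to\infty$. In either case, comparing the quantiles of $\alpha\chi+\beta$ with those of $\chi$, whose support is $\mathbb R$, forces $\alpha=1$.

The known tails of $\chi$ give

$$\log\Pr(\chi+\beta\ge s)\sim-\tfrac43s^{3/2}\quad(s\to\infty),\qquad Ee^{u\chi}\le e^{C(1+|u|^3)}.\tag{14}$$

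We show that the tilt changes the constant $4/3$. Let $S=\sqrt s$ and $T=\delta S$ with $\delta\le1/4$. Put $I=\int_{-T}^T\mathcal A_1$ and $\mathcal E=\{\mathcal A_1(0)\ge s\}$.

Given its values at $0$ and $S$, the process $\mathcal A_1(t)-t^2$ dominates a Brownian bridge of variance 2 per unit time [15]. Given $\mathcal E$, we have $\mathcal A_1(S)\succeq\chi$, because the positive association in (M) passes to the limit. Thus for $0\le t\le T$ and $u\ge0$,

$$E[e^{-u\mathcal A_1(t)}\mid\mathcal E]\le e^{-u[(1-t/S)s-t(S-t)]+u^2t}\,Ee^{-ut\chi/S}\le e^{-us/2+u^2T+C(1+u^3)}.$$

The same final bound holds for $-T\le t\le0$. Take $u=2\tau T$ and apply Jensen's inequality to the average over $t$. This yields

$$\Pi:=E[e^{-\tau I}\mid\mathcal E]\;Ee^{\tau I}\le\exp[C-(\tau\delta-C\delta^3)s^{3/2}].$$

Since $EZ\cdot EZ^{-1}\ge1$ for any positive variable $Z$,

$$\nu_{\tau,T}[s,\infty)\ge\Pr(\mathcal E)/\Pi,\qquad\nu_{-\tau,T}[s,\infty)\le\Pr(\mathcal E)\,\Pi.$$

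Fix $\delta$ so small that $C\delta^2<\tau/2$, and let $s\to\infty$. Each case contradicts Eq. (14), and the first half of (I) is proved.

For the limit laws we must control the top path from above, which we do by comparing it with a random walk bridge. Put $\omega(x,s)=-\rho(s)$ for $x>0$ and $\omega(x,s)=\rho(-s)$ for $x<0$. This function decreases in $s$. Given a bounded Lipschitz function $\psi$, a *$\psi$-walk* is a path with independent increments, where the increment on $[d,d+1]$ has mean $\omega(x,\psi(x))$ at $x=(d+\frac12)/n$. A *$\psi$-curve* is a function $m$ with $m'(nx)=\omega(x,\psi(x))$.

Fixing both ends of a $\psi$-walk gives a *$\psi$-bridge*. Summation by parts shows that its law is of the form considered in (M), with one path, no floor, and

$$U_d(h)=\Big[\psi\Big(\frac{d+1/2}n\Big)-\psi\Big(\frac{d-1/2}n\Big)\Big]h.\tag{15}$$

So under $Q$, the top path on an interval is a $\psi$-bridge conditioned to stay above $h_2$, for *any* affine $\psi$ of slope $\theta$.

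We use the following standard facts, uniformly for $\psi$ with bounded size and Lipschitz constant.

**(B)** *Let $h$ be a $\psi$-bridge of length $2w\to\infty$ whose ends are within $O(1)$ of a $\psi$-curve $m$. Then every exponential moment of $\max|h-m|/\sqrt w$ stays bounded. Moreover, $h-m$ obeys the invariance principle, with a Brownian bridge timed by the accumulated variance of the steps.*

Indeed, the Bernoulli parameters stay away from 0 and 1. By the local limit theorem, any fixed proper initial or final fraction of the bridge has a bounded density relative to the free walk, asymptotic to the Gaussian one. Hoeffding's maximal inequality and Donsker's theorem then give (B).

Fix $\theta\ge0$. Let $\varphi_\theta$ be the odd function equal to $\max[\varphi(x),\theta x]$ for $x\ge0$, and put

$$H(d)=n\int_{|d|/n}^1\rho(\varphi_\theta(x))\,dx\ \ge\ \bar h(d),\qquad X=h_1-H.$$

By Eq. (9), $\varphi_\theta(x)-\theta x$ is nondecreasing. For $\theta\le\theta_*$ we have $H=\bar h$. For $\theta>\theta_*$ we have $H(0)=\Gamma n$, and $H>\bar h$ exactly on $|d|<x_*n$.

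Fix $x_1<1-p$ and a point $|d|\le x_1n$. Let $J=[d_-,d_+]\subset[-n,n]$ contain $d$ in its interior and have length $2w$, with $w\ge n^{2/3}$. Take

$$\psi(x)=\varphi_\theta(d/n)+\theta(x-d/n),$$

and let $m$ be the $\psi$-curve with $m(d)=H(d)$. Since $\varphi_\theta-\psi$ is nondecreasing and vanishes at $d/n$, we have $m\ge H$ everywhere. Write $D_\pm=m(d_\pm)-H(d_\pm)$.

Condition on $h_2$ and on $h_1$ off the interior of $J$. Raise the ends of $h_1$ to $m(d_\pm)+z$, where

$$z=\max\Big[X(d_-)-D_-,\ X(d_+)-D_+,\ \max_J(h_2-\bar h)+K_0\sqrt w\Big].$$

For a large constant $K_0$, (B) shows that the raised bridge stays above $h_2$ with probability at least $1/2$. By (M) and (B), the conditional mean of $e^{X(d)/\sqrt w}$ is therefore at most $Ce^{z/\sqrt w}$. Using Eq. (12), for any event $\Omega$ determined by $h_1$ off the interior of $J$,

$$E_Q[e^{X(d)/\sqrt w};\Omega]\le C_0+C_0\sum_\pm e^{-D_\pm/\sqrt w}\,E_Q[e^{X(d_\pm)/\sqrt w};\Omega].\tag{16}$$

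The choice $J=[-n,n]$, for which $X(d_\pm)=0$, gives the rough bound

$$E_Qe^{X(d)/\sqrt n}\le C.\tag{17}$$

To improve it, consider the windows of half-length $w$ centered at $d+iw$, for $|i|<r$. Suppose that they all lie in $[-x_1n,x_1n]$ and satisfy

$$D_\pm\ge\sqrt w\,\log(4C_0).\tag{18}$$

Let $\Omega$ be the event that both $X(d\pm rw)\le r\sqrt w/2$, and put $M_i=E_Q[e^{X(d+iw)/\sqrt w};\Omega]$. Then $M_{\pm r}\le e^{r/2}$, and Eq. (16) gives $M_i\le C_0+(M_{i-1}+M_{i+1})/4$. Looking at the largest $M_i$ shows that all are at most $2C_0+e^{r/2}$. Iterating $r$ times then gives $M_0\le2C_0+2^{-r}(2C_0+e^{r/2})\le C$. Hence

$$Q(X(d)>s\sqrt w)\le Ce^{-s}+\sum_\pm Q\big(X(d\pm rw)>r\sqrt w/2\big).\tag{19}$$

On these windows $|\partial_s\omega|$ is bounded below over the relevant range of $s$. We can therefore check Eq. (18) from

$$D_\pm\ge\frac nC\,\Big|\int_{d/n}^{d_\pm/n}(\varphi_\theta-\psi)\,dx\Big|.\tag{20}$$

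Suppose first that $d/n\to x$, where $|x|<1-p$ and $\varphi_\theta'-\theta$ is bounded below by a positive constant near $x$. This covers $x=0$ when $\theta<\theta_*$, and $x_*<|x|<1-p$ when $\theta>\theta_*$. Then $D_\pm\ge w^2/(Cn)$, so Eq. (18) holds for $w=Kn^{2/3}$ with $K$ large. Take $rw$ to be a small multiple of $n$. Now $r\sqrt w$ has order $n^{2/3}$, and Eqs. (17) and (19) give

$$\limsup_nQ(X(d)>sn^{1/3})\le Ce^{-s/C},\tag{21}$$

where $C$ depends only on $p$, $\theta$ and $x$.

We now prove (IV). Fix $\epsilon>0$. By (A1) and $P\preceq Q$, both $X(\pm x_*n)\ge-\epsilon\sqrt n$ with probability tending to one. On $[-x_*n,x_*n]$, lower the ends to $H-\epsilon\sqrt n$ and remove the floor. Here $H$ is a $\psi$-curve for $\psi=\theta x$. By (B), $X(0)/\sqrt n$ for this bridge converges to a Gaussian of mean $-\epsilon$ and variance

$$\frac12\int_0^{x_*}\rho(\theta x)[1-\rho(\theta x)]\,dx=\sigma^2.$$

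By (M), this is an asymptotic lower bound under $Q$.

For the upper bound, let $x_2=x_*+\delta<1-p$. By Eqs. (12) and (21), with probability tending to one we have $X(\pm x_2n)\le\epsilon\sqrt n$ and $h_2\le\bar h+n^{3/8}$. On $[-x_2n,x_2n]$, raise the ends and the floor to these bounds, and replace $\psi=\theta x$ by $\varphi_\theta$. By Eq. (15) and (M), each change raises the law.

On $|d|\le(x_*-\delta)n$ the gap $H-\bar h$ has order $n$. In the limit, the unconditioned bridge can thus meet the floor only by falling $\epsilon\sqrt n$ within distance $2\delta n$ of an end. By (B), the limiting probability of this tends to zero with $\delta$. Letting $\delta\to0$ gives a Gaussian upper bound of mean $\epsilon$ and variance $\sigma^2$. Letting $\epsilon\to0$ proves (IV).

Consider next the critical point $\theta=\theta_*$, where $H=\bar h$. Define

$$\Lambda=\Big(\frac{n^2}{\theta_*\sqrt v}\Big)^{2/5},\qquad B_n(t)=\frac{X(\Lambda t)}{\sqrt{v\Lambda}},$$

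so that $B_n(0)$ is the left side of Eq. (4). By Eq. (9), $\varphi_\theta'(x)-\theta_*\ge\theta_*|x|$. Eq. (20) then gives $D_\pm\ge w^3/(Cn^2)$ for every window in $[-x_1n,x_1n]$. So Eq. (18) holds for $w=K\Lambda$ with $K$ large. Taking $rw=x_1n/2$ makes $r\sqrt w$ of order $n^{3/5}$. Eqs. (17) and (19) give

$$\limsup_nQ(B_n(t)>s)\le Ce^{-s/C},\tag{22}$$

uniformly in $|t|\le x_1n/(2\Lambda)$.

Apply Eq. (19) a second time, at $d=\pm T\Lambda$, with $w=KT^{-2/3}\Lambda$ and $r=\lfloor T\Lambda/(2w)\rfloor$. On these windows $D_\pm\ge T\Lambda w^2/(Cn^2)$, so Eq. (18) holds with $K$ independent of $T$. Here $\sqrt w$ has order $T^{-1/3}\sqrt\Lambda$, while $r\sqrt w$ has order $T^{4/3}\sqrt\Lambda$. Using Eq. (22) for the boundary terms, we find for every $\delta>0$ that

$$\lim_{T\to\infty}\limsup_nQ(B_n(\pm T)>\delta)=0.\tag{23}$$

On $|d|\le T\Lambda$, Eqs. (9) and (15) show that a bridge with $\psi=\theta_*x$ is a $\varphi_\theta$-bridge reweighted by

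$$\exp\Big[-\sum_d\Big(\frac{\theta_*|d|}{n^2}+O(n^{-2}+d^2n^{-3})\Big)X(d)\Big].$$

If $B_n$ has the same fixed value at both ends, (B) shows that it converges to that value plus a standard Brownian bridge $B$ reweighted by $\exp(-\int|t|B)$. Let $\zeta_{T,\epsilon}$ denote $B(0)$ under the further condition $B\ge-\epsilon$. A Brownian bridge so conditioned converges to the excursion as $\epsilon\to0$ [24], and hence $\zeta_{T,\epsilon}\to\zeta_T$.

For an upper bound, use Eqs. (12) and (23) to raise the ends of $B_n$ to $\delta$ and its floor to $\delta-\epsilon$, where $0<\epsilon<\delta$. The value at 0 then converges to $\delta+\zeta_{T,\epsilon}$.

For a lower bound, take a finite set $\Sigma\subset[-T,T]$ containing $\pm T$. By (A1) and $P\preceq Q$, we have $B_n\ge-\epsilon$ on $\Sigma$ with probability tending to one. We may thus condition on $B_n\ge-2\epsilon$ on $\Sigma$. Lower the ends to $-\epsilon$, and keep this condition as the only floor. Letting $n\to\infty$, and then letting $\Sigma$ increase to a dense set, gives $\zeta_{T,\epsilon}-\epsilon$.

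Finally let $\epsilon\to0$. For each $\delta>0$, all sufficiently large $T$ and all $s$, we obtain

$$\Pr(\zeta_T>s)\le\liminf_nQ(B_n(0)>s)\le\limsup_nQ(B_n(0)>s)\le\Pr(\zeta_T\ge s-\delta)+\delta.$$

So $B_n(0)$ is tight, and each of its limit points is the limit of $\zeta_T$. This proves (III).

It remains to prove (II). Here the top path stays within $O(n^{1/3})$ of the others, and they can no longer be treated as a deterministic floor. We show instead that the tilt far from the corner has no effect: for every small $\epsilon>0$, all sufficiently large integers $T$, and then all large $n$,

$$Q(\chi_n>s+3\epsilon)\le Q^T(\chi_n>s)+22\epsilon\qquad\text{for all }s.\tag{24}$$

Together with $Q^T\preceq Q$ and Eq. (13), this shows that $\chi_n$ is tight and that each limit point is the limit of the stochastically increasing family $\nu_{\tau,T}$. That is statement (II).

To prove Eq. (24), take independent samples $\mathcal X$ from $Q$ and $\mathcal X'$ from $Q^T$. We look for a point on each side of the origin where their expected order is reversed, a device used for area-tilted ensembles in Ref. [25]. In our setting it is Eq. (8) that controls the deep paths. It bounds $(\mathcal X_k)_{k\ge2}$ from above by the paths of index $k-1$ under $P$, while $P\preceq Q^T$ bounds $(\mathcal X'_k)$ from below. Also $b_k-b_{k-1}\to0$.

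By (A2), (A3) and stationarity, we can therefore choose $k_0\ge2$ with the following property. For every fixed $t$ and $k_1>k_0$, each of the events

$$\{\mathcal X_k(t)\le-b_k+\epsilon\ \text{ for }k_0\le k\le k_1\},\qquad\{\mathcal X'_k(t)\ge-b_k-\epsilon\ \text{ for }k_0\le k\le k_1\}$$

has probability at least $1-\epsilon$ for large $n$. Next apply Eq. (21) with $x=0$, at a fixed parameter between $\theta$ and $\theta_*$. By (M), it gives a number $R$ such that $Q(\mathcal X_1(t)>R)\le\epsilon$ for every fixed $t$ and large $n$. Neither $k_0$ nor $R$ depends on $T$. Given $T$, use (A2) and (A3) again to choose $k_1>k_0$ such that

$$\mathcal X_{k_1+1}\le\mathcal X'_{k_1+1}+2\epsilon\quad\text{on }[-T,T]\tag{25}$$

with probability at least $1-\epsilon$ for large $n$.

Divide $[0,T]$ into unit intervals. Call one *good* if both of the following hold:

- At its midpoint, $\mathcal X_1\le R$ and $\mathcal X_k\le\mathcal X'_k+2\epsilon$ for $k_0<k\le k_1$.
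- At both its ends, $\mathcal X'_{k_0}\ge-b_{k_0}-\epsilon$.

Each interval fails to be good with probability at most $5\epsilon$. By Markov's inequality, at least half are good, except with probability $10\epsilon$.

Condition on all of $\mathcal X$, on the paths $\mathcal X'_k$ with $k>k_0$, and on $\mathcal X'$ at the ends of the intervals. This determines which intervals are good, and makes the top $k_0$ primed paths independent from one interval to another.

In a good interval, remove their floor and their tilt, and lower the ends of the $k$th path to $-b_{k_0}-1-k$. By (M) this lowers the law. What remains is $k_0$ independent bridges conditioned to be ordered. Before this conditioning, by (B), they converge to independent Brownian bridges of variance 2 per unit time, minus the parabola $t(1-t)$, with $t$ measured from the left end. These limits are strictly ordered, and all exceed $R$ at the midpoint, with positive probability.

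Hence for large $n$, the conditional probability that $\mathcal X'_{k_0}\ge R$ at the midpoint of a good interval is at least some $\pi_0>0$ that does not depend on $T$. When this happens, at that midpoint

$$\mathcal X_k\le\mathcal X'_k+2\epsilon\qquad\text{for all }k\le k_1.\tag{26}$$

The same argument applies on $[-T,0]$. Thus, except with probability $21\epsilon+2(1-\pi_0)^{T/2}\le22\epsilon$, Eq. (25) holds and Eq. (26) holds at some lattice point on each side of the origin.

Let $d_-<0<d_+$ be the outermost such lattice points in the tilted window. The event that they take given values and that Eq. (25) holds does not depend on the top $k_1$ paths of either sample strictly between them. Condition on everything else. The two families then have the same weights on $[d_-,d_+]$. Raising the whole primed family by the integer $\lceil2\epsilon fn^{1/3}\rceil$ multiplies its weights by a constant, and puts its ends and floor above those of the unprimed family. By (M), conditionally, $\mathcal X_1(0)\preceq\mathcal X'_1(0)+3\epsilon$. This proves Eq. (24), and completes the proofs of (II) and (I).

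The limits $\nu_\tau$ and $\zeta$ are nondegenerate, since they dominate variables that are unbounded above. For $\tau>0$ the law $\nu_\tau$ is not of Tracy–Widom type, by (I). Neither is the nonnegative variable $\zeta$, nor a Gaussian. By convergence of types, for fixed $\theta>0$ no choice of centering and positive scale makes $L_{n,n}$ converge to $\chi$.

As a check on the critical exponent, one can expand Eq. (5) as $\theta\downarrow\theta_*$:

$$\Gamma-\gamma\sim\frac{2v}{3\theta_*^2}(\theta-\theta_*)^3,\qquad\sigma^2\sim\frac v{\theta_*}(\theta-\theta_*).$$

The excess length $(\Gamma-\gamma)n$ and the width $\sigma\sqrt n$ become comparable when $\theta-\theta_*$ has order $n^{-1/5}$. Both then have order $n^{2/5}$, in agreement with Eq. (4).

In summary, the Tracy–Widom formula of the BM model cannot be extended to distance of order $1/n$ from the line $p+q=1$, and on the side $p+q\le1$ it extends to every smaller distance. The constant $2/(1+\sqrt c)$ is more robust than the fluctuation law. It persists for $0\le\theta\le\theta_*$, beyond which the boundary of the alignment surface detaches from the paths beneath it. We have not determined the limit laws for $p+q>1$, where Eq. (8) gives no lower bound on the deep paths.

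---

[1] T. Seppäläinen, Ann. Appl. Probab. **7**, 886 (1997).

[2] J. Boutet de Monvel, Eur. Phys. J. B **7**, 293 (1999).

[3] S. N. Majumdar and S. Nechaev, Phys. Rev. E **72**, 020901(R) (2005); arXiv:q-bio/0410012.

[4] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[5] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[6] S. N. Majumdar, K. Mallick and S. Nechaev, Phys. Rev. E **77**, 011110 (2008).

[7] V. B. Priezzhev and G. M. Schütz, J. Stat. Mech. P09007 (2008).

[8] A.-L. Basdevant and L. Gerin, *Longest increasing paths with gaps*, ALEA **16** (2019).

[9] J. de Gier, R. Kenyon and S. S. Watson, Commun. Math. Phys. **385**, 793 (2021).

[10] F. Colomo, M. Mannatzu and A. G. Pronko, arXiv:2512.23223.

[11] B. Derrida and J. L. Lebowitz, Phys. Rev. Lett. **80**, 209 (1998).

[12] P. L. Ferrari and H. Spohn, Ann. Probab. **33**, 1302 (2005); D. Ioffe, S. Shlosman and Y. Velenik, Commun. Math. Phys. **336**, 905 (2015).

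[13] P. Caputo, D. Ioffe and V. Wachtel, Electron. J. Probab. **24** (2019); S. Ganguly and V. Winstein, arXiv:2608.05089.

[14] M. Prähofer and H. Spohn, J. Stat. Phys. **108**, 1071 (2002).

[15] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[16] W. Fulton, *Young Tableaux* (Cambridge University Press, 1997), Chapter 3 and Appendix A.4.

[17] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971); R. Holley, ibid. **36**, 227 (1974). For weights that may vanish, see R. Ahlswede and D. E. Daykin, Z. Wahrsch. Verw. Gebiete **43**, 183 (1978).

[18] D. Dauvergne and B. Virág, Ann. Probab. **49** (2021); theorem numbering as in arXiv:1812.00311.

[19] R. Rajesh and D. Dhar, Phys. Rev. Lett. **81**, 1646 (1998).

[20] D. Dauvergne, M. Nica and B. Virág, Ann. Inst. H. Poincaré Probab. Stat. **59** (2023); arXiv:1907.10160.

[21] I. Corwin, P. L. Ferrari and S. Péché, Ann. Inst. H. Poincaré Probab. Stat. **48**, 134 (2012).

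[22] E. Dimitrov, X. Fang, L. Fesser, C. Serio, C. Teitler, A. Wang and W. Zhu, Electron. J. Probab. **26** (2021); arXiv:2011.04478.

[23] E. Emrah, C. Janjigian and T. Seppäläinen, arXiv:2105.09402. The generating function identity used there goes back to E. M. Rains.

[24] R. Durrett, D. L. Iglehart and D. R. Miller, Ann. Probab. **5**, 117 (1977).

[25] P. Caputo and S. Ganguly, *Uniqueness, mixing, and optimal tails for Brownian line ensembles with geometric area tilt*, Probab. Math. Phys. **6** (2025).
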